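# Routing Noise in Decentralized Diffusion ODE Samplers Vanishes under Top-k Routing but Can Persist under Nucleus Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A decentralized diffusion sampler draws one expert at each ODE step. When the draw follows the Bayes posterior, the resulting noise is known to average out as the number of steps $N$ grows. Practical routers truncate the posterior, which makes the velocity field discontinuous. We ask whether the noise still averages out, and show that this depends on the truncation. For top-$k$ routing, and for every rule that is monotone in the logits, the output converges to a function of the seed on all bounded data. The mean error is $\tilde O(N^{-1/2}+\varepsilon_y+\varepsilon_a^{1/2})$, where $\varepsilon_y$ and $\varepsilon_a$ are the expert and router errors, and all three exponents are optimal. For nucleus, threshold and min-$p$ routing, convergence fails on an open set of data distributions, even with exact networks: two runs from the same seed stay apart with positive probability as $N\to\infty$.

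## 1 Introduction

Decentralized diffusion models [1] train one expert per data cluster and combine the experts through a router. Tang et al. [2] analyze the ODE sampler that draws a single expert from the router at every step. They treat the draws as martingale noise and apply Grönwall's inequality to the Lipschitz mean field. With an exact router the noise disappears as $N\to\infty$, and the initial Gaussian seed determines the sample.

In practice, unlikely experts are often discarded first. McAllister et al. [1] test top-$k$, nucleus and threshold truncation. These rules are discontinuous and need not be close to the posterior, so the Lipschitz analysis does not determine whether their samplers have a limit. This raises a basic question: *for which routing rules does the routing noise vanish as the step size tends to zero?*

We answer it for the standard rules. Our contributions are as follows.

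- **Convergence for Monotone Rules:** Top-$k$ and tempered routing converge on every boundedly supported mixture, with no assumption on how trajectories meet the switching surfaces. The rates are optimal up to a logarithm. In fixed dimension, the constant is polynomial in the inverse terminal noise level.
- **Persistent Noise for Oblique Rules:** If a rule jumps between two sets of at least two experts, in a direction not normal to the switching surface, then its noise survives the limit on an open set of mixtures. This covers nucleus, threshold and min-$p$ routing, however little mass they discard, given enough experts.
- **A Convergent Adaptive Rule:** Thresholding against the mass already kept, instead of the total mass, restores convergence and still adapts the number of active experts.

## 2 Related Work

### 2.1 Decentralized Diffusion Models

Tang et al. [2] bound the mean square error by $O(N^{-1}+\varepsilon^2)$ for networks within $\varepsilon$ of the posterior and the denoisers. Their constant is exponential in a power of the inverse noise level. Villagra et al. [3] study step-size convergence of deterministic top-$k$ samplers. Their argument is conditional on a bounded effective Lipschitz constant along the trajectory, and a Jacobian bound does not control jumps at switching surfaces. For exact networks, Theorem 1 gives this convergence unconditionally.

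### 2.2 Expansive Velocity Fields

Monotone rules turn out to generate expansive fields. Bouchut, James and Mancini [4] studied transport by such fields, and Cardaliaguet and Souganidis [5] proved uniqueness of the forward flow from almost every point. Lions and Seeger [6] develop its stability theory, including noise with spatially constant coefficients. They leave state-dependent degenerate noise aside, and routing noise is of that kind. Euler schemes have order $1/2$ in the opposite, compressive, direction [7]. Our Lemma 3 is related to the averaged diameter bounds for subdifferentials in [8].

### 2.3 Two-Fold Singularities

Our negative result uses the invisible two-fold of Teixeira [9]. Simpson and Jeffrey [10] showed how it randomizes the phase of outgoing orbits, and the critical noise scaling near a two-fold appears in [11]. The mechanism is theirs. We show that it arises robustly from exact denoisers and posteriors under every oblique rule, and we prove the estimates needed for the discrete sampler.

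## 3 Notations and Preliminaries

### 3.1 Mixture Representation

Let $p_0=\sum_{l=1}^L\mu_l$, where $\mu_l=\pi_lp_0^l$ and $\pi_l>0$. Consider the forward process $\mathbf x_t=\alpha_t\mathbf x_0+\sigma_t\mathbf z$. We use the time $s=\alpha_t/\sigma_t$ and the state $x=\mathbf x_t/\sigma_t$. Sampling starts at $s=0$ from a seed $Z\sim\mathcal N(0,I_d)$ and stops at $S=\alpha_\delta/\sigma_\delta$.

The logits and component denoisers are

$$z_l(x,s)=\log\int e^{s\langle x,y\rangle-s^2|y|^2/2}\mu_l(dy),\qquad m^l(x,s)=e^{-z_l}\int y\,e^{s\langle x,y\rangle-s^2|y|^2/2}\mu_l(dy).$$

Each $z_l$ is convex in $x$, with $\nabla z_l=s\,m^l$. The posterior is $a=\operatorname{softmax}(z)$, and the probability flow ODE is $\dot x=\sum_la_lm^l$.

### 3.2 Routing Rules

A *routing rule* is a Borel map $r$ from $\mathbb R^L$ to the probability simplex that is unchanged when a constant is added to all logits. The following rules renormalize $a$ on a subset of the experts, always keeping the most probable one.

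- *Top-$k$* keeps the $k$ most probable experts.
- *Nucleus* keeps the shortest list of most probable experts with total mass at least $p$.
- *Threshold* keeps those with $a_l\ge\vartheta$.
- *Min-$p$* keeps those with $a_l\ge\vartheta\max_ja_j$.
- *Relative threshold* admits experts in decreasing order, as long as the next probability is at least $\vartheta$ times the mass already admitted.

**Definition 1 (Monotone Rule).** A rule is monotone if $\langle r(z)-r(z'),z-z'\rangle\ge0$ for all $z,z'$.

**Definition 2 (Oblique Jump).** A rule has an oblique jump at $z^*$ if, near $z^*$, there are a smooth function $g$ with $g(z^*)=0$ and smooth simplex-valued maps $r^\pm$, all shift-invariant, such that:

1. $r=r^\pm$ on $\{\pm g>0\}$, and $r\in\{r^+,r^-\}$ on $\{g=0\}$;
2. $\nabla g(z^*)$, $r^+(z^*)$ and $r^-(z^*)$ are linearly independent;
3. $r^+(z^*)$ and $r^-(z^*)$ have different supports, each of size at least two.

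The entries of $\nabla g$ sum to zero. Condition 2 therefore says that the switching surface is regular and that the jump $r^+-r^-$ is not normal to it.

**Proposition 1 (The Standard Rules).**

(a) Posterior, top-$k$ and relative threshold routing are monotone, at any temperature.

(b) The following rules have an oblique jump:

- nucleus routing, for $0<p<1$, $L\ge4$ and $L>2/p$;
- threshold routing, for $0<\vartheta<1/3$ and $L\ge4$;
- min-$p$ routing, for $0<\vartheta<1$ and $L\ge3$.

The proof is in Appendix A. Part (b) includes the setting $p=0.9$, $L=8$ of [1].

### 3.3 Sampling Dynamics and Algorithms

**Numerical Algorithm.** Let $h=S/N$ and $s_n=nh$. Given learned logits $\hat z$ and denoisers $\hat m^l$, set

$$\hat x_0=Z,\qquad \hat x_{n+1}=\hat x_n+h\,\hat m^{l_n}(\hat x_n,s_n),\qquad l_n\sim r(\hat z(\hat x_n,s_n)).\tag{1}$$

This is the sampler of [2], with the rule $r$ inserted and with DDIM steps [12] in place of Euler steps in $t$. The *averaged* sampler replaces $\hat m^{l_n}$ by its mean over $l_n$. Both are invariant under the rescaling $(y,s)\mapsto(cy,s/c)$.

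**Reference Dynamics.** Let $\bar r(z)$ be the convex hull of all limits of $r(z^{(i)})$ with $z^{(i)}\to z$, constant sequences included. A *reference trajectory* is a Lipschitz curve such that, for almost every $s$,

$$\dot X(s)\in\Big\{\sum_lq_l\,m^l(X(s),s):q\in\bar r(z(X(s),s))\Big\}.\tag{2}$$

For bounded data, the right side is bounded and upper semicontinuous, with nonempty compact convex values. Such an inclusion has solutions forward and backward from every point. Moreover, the set attainable from one point at a given time is compact and connected [13, Chapter 2].

## 4 Convergence Theory

### 4.1 Assumptions

**Assumption 1 (Bounded Support).** Every $\mu_l$ is supported in $\{|y|\le R\}$.

**Assumption 2 (Network Error).** Uniformly in $l,x,s$, we have $|\hat m^l-m^l|\le\varepsilon_y$ and, after a common shift of the logits, $|\hat z_l-z_l|\le\varepsilon_a$.

For top-$k$ routing, the additive router error assumed in [2] also suffices; see Appendix A.2.

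### 4.2 Main Convergence Results

**Theorem 1 (Convergence under Monotone Routing).** Let $r$ be monotone and let Assumptions 1 and 2 hold. Put

$$B=\max(1,RS),\qquad W=\min\{(1+B)^d,\ Le^{9B^2}\},\qquad \eta=\varepsilon_a+1/N,$$

and suppose that $\eta\le1$ and $S\varepsilon_y\le1$. For almost every seed, the reference trajectory $X$ is unique. Both (1) and the averaged sampler satisfy

$$\mathbb E|\hat x_N-X(S)|\le\mathcal E:=7dW\Big(S\varepsilon_y+30B^3\sqrt{d\eta}\,\log\frac e\eta\Big)$$

and

$$W_2^2\big(\operatorname{Law}\hat x_N,\operatorname{Law}X(S)\big)\le\mathbb E|\hat x_N-X(S)|^2\le3B\,\mathcal E.$$

The mean square rates are slower than in the Lipschitz setting of [2]. The next result shows that this loss is unavoidable.

**Theorem 2 (Optimality of the Exponents).** Let $d=R=1$ and $S=2$, and write $P_N=\mathbb P(|\hat x_N-X(S)|\ge1/6)$. There are an absolute constant $c>0$ and fixed mixtures of at most three points such that:

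(a) for top-2 routing with exact networks, $P_N\ge cN^{-1/2}$ for all large $N$;

(b) for top-2 routing with an exact router and any small $\varepsilon_y$, some admissible experts give $\liminf_NP_N\ge c\,\varepsilon_y$;

(c) for top-1 routing with exact experts and any small $\varepsilon_a$, some admissible router gives $P_N\ge c\sqrt{\varepsilon_a}$ for all $N$.

**Theorem 3 (Persistent Routing Noise).** Let $r$ have an oblique jump, and let $RS\ge2$. There are a nonempty weakly open set $\mathcal U$ of mixtures $(\mu_1,\dots,\mu_L)$ on the disc of radius $R$ in $\mathbb R^2$, and constants $b,c>0$, with the following property. For every mixture in $\mathcal U$ and every seed $|\zeta|<b$, two independent runs of (1) from $\zeta$ with exact networks satisfy

$$\liminf_{N\to\infty}\mathbb P\big(|\hat x_N-\hat x_N'|\ge c\big)\ge c.$$

In particular, $\liminf_N\inf_f\mathbb E|\hat x_N-f(Z)|^2>0$, where $f$ ranges over all measurable maps.

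Since $\mathcal U$ is open, it contains finite datasets split into disjoint clusters, as well as mixtures of smooth densities.

## 5 Proof of Main Theorems

We prove Theorems 1 and 3 here. Appendix B proves Theorem 2, and Appendix C proves two deterministic lemmas used for Theorem 3.

### 5.1 Monotone Rules: Proof of Theorem 1

Forward errors cannot be propagated across a discontinuity. Instead, we show that the output is the endpoint of a reference trajectory from a nearby seed. We then bound the effect of moving the seed, on average over the seed. By rescaling, take $S=1$ and $R=B$.

**Step 1: The Reference Dynamics Is Expansive.** Convexity of the $z_l$ gives, for any probability vectors $q,q'$,

$$s\Big\langle\sum_lq_lm^l(x,s)-\sum_lq_l'm^l(x',s),\,x-x'\Big\rangle\ge\langle q-q',\,z(x,s)-z(x',s)\rangle.\tag{3}$$

Monotonicity passes from $r$ to $\bar r$ by limits and convex combinations. By (3), the distance between two reference trajectories is therefore nondecreasing. Together with Section 3.3, this proves the following.

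**Lemma 1.** Each $x$ is the endpoint of exactly one reference trajectory. Its seed $G(x)$ defines a 1-Lipschitz surjection with connected fibers, and $|G(x)-x|\le B$.

**Step 2: Backward Error.** Put $\ell=\log(e/\eta)$ and $U=B^3\sqrt{d\eta}\,\ell$.

**Lemma 2.** With probability at least $1-2\eta$, we have $|G(\hat x_N)-Z|\le\varepsilon_y+30U$.

*Proof.* By Gaussian concentration, $|Z|\le3\sqrt{d\ell}$ with probability at least $1-\eta$. Fix such a seed. Then $\hat x_N$ lies in the ball $\bar B(Z,2B)$. Choose a $\sqrt\eta$-net of this ball with at most $(5B/\sqrt\eta)^d\le e^{3Bd\ell}$ points.

Let $Y$ be the reference trajectory ending at one net point. It does not depend on the routing draws. For $|y|\le B$, the exponent $s\langle Y(s),y\rangle-s^2|y|^2/2$ has derivative at most $\Lambda=8B^2\sqrt{d\ell}$ in absolute value. Along $Y$, each $z_l$ is thus $\Lambda$-Lipschitz in time, and each $m^l$ is $B\Lambda$-Lipschitz.

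Put $q_n=r(\hat z(\hat x_n,s_n))$. The sampler's increment is

$$\hat x_{n+1}-\hat x_n=h\Big(\sum_lq_{n,l}\,m^l(\hat x_n,s_n)+\Xi_n+\mathrm{err}_n\Big),$$

where $|\mathrm{err}_n|\le\varepsilon_y$ and $\Xi_n$ is a martingale difference with $|\Xi_n|\le2B$. For the averaged sampler, $\Xi_n=0$.

Let $s\in[s_n,s_{n+1}]$ and $q\in\bar r(z(Y(s),s))$. Monotonicity and $\|q_n-q\|_1\le2$ give

$$\langle q_n-q,\,z(\hat x_n,s_n)-z(Y(s_n),s_n)\rangle\ge-2\varepsilon_a-2\Lambda h\ge-2\Lambda\eta.\tag{4}$$

Set $e_n=\hat x_n-Y(s_n)$ and $\Gamma_n=(|e_n|^2+\rho^2)^{1/2}$, where $\rho=\sqrt{2\Lambda\eta\ell}\le4U$. The function $e\mapsto(|e|^2+\rho^2)^{1/2}$ is convex. Hence (3) and (4) imply, for $n\ge1$,

$$\Gamma_{n+1}\ge\Gamma_n-\frac{2\Lambda\eta}{n\rho}-h(\varepsilon_y+B\Lambda h)+h\frac{\langle e_n,\Xi_n\rangle}{\Gamma_n}.$$

Sum this from $n_0=\lceil N\sqrt\eta\rceil$ to $N-1$. We have $\sum1/n\le\ell$ and $B\Lambda h\le8U$. By Azuma's inequality, the martingale sum is at least $-6U$, except with probability

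$$\exp\Big(-\frac{36U^2}{8B^2h}\Big)\le e^{-4Bd\ell}.$$

Also $|e_0-e_{n_0}|\le3Bs_{n_0}\le6U$. Outside the exceptional event,

$$|e_0|\le|e_N|+2\rho+\varepsilon_y+20U\le|e_N|+\varepsilon_y+28U.$$

By a union bound, this holds for all net points with probability at least $1-e^{-\ell}\ge1-\eta$. Apply it to the net point nearest to $\hat x_N$. Since $G$ is 1-Lipschitz and $\sqrt\eta\le U$, the claim follows. ∎

**Step 3: Average Sensitivity to the Seed.** Let $D_\epsilon(\zeta)$ be the diameter of $G^{-1}(\bar B(\zeta,\epsilon))$.

**Lemma 3.** For all $\epsilon>0$, we have $\mathbb ED_\epsilon(Z)\le6dW\epsilon$.

*Proof.* If $(d+1)\epsilon>B$, then $D_\epsilon\le2\epsilon+2B\le6d\epsilon$. Assume otherwise, and put $t=d\epsilon$.

The map $G$ is a proper continuous surjection with connected fibers, so $G^{-1}(\bar B(\zeta,\epsilon))$ is compact and connected. Projecting this set onto a diameter, we find at least $D_\epsilon(\zeta)/2t$ disjoint open balls of radius $t$ centered in it. Since $G$ is 1-Lipschitz, these balls lie in $G^{-1}(\bar B(\zeta,t+\epsilon))$. Let $\phi$ be the standard Gaussian density. Comparing volumes and applying Fubini's theorem gives

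$$\mathbb ED_\epsilon(Z)\le2t\Big(1+\frac1d\Big)^d\sup_{|w|\le B}\int\phi(G(x)+w)\,dx.$$

As $2e<6$, it remains to bound the integral by $W$.

First, maximize each coordinate factor of $\phi$ over shifts of size at most $B$. This bounds the integral by $(1+2B/\sqrt{2\pi})^d\le(1+B)^d$.

Second, let $Y$ be the trajectory ending at $x$, and put $\tilde x=x+w$. Then $G(x)+w=\tilde x-\int_0^1\dot Y\,ds$, and Jensen's inequality gives

$$\phi(G(x)+w)\le\phi(\tilde x)\int_0^1\sum_le^{\langle\tilde x,\,m^l(Y(s),s)\rangle}\,ds.$$

Because $|Y(s)-\tilde x|\le2B$, the exponent defining $m^l(Y(s),s)$ differs from $s\langle\tilde x,y\rangle$ by an amount in $[-\frac52B^2,2B^2]$. Let $\bar y_l$ be the mean of $p_0^l$. Applying Jensen's inequality to the posterior mean and to its normalizing constant, we get

$$e^{\langle\tilde x,\,m^l(Y(s),s)\rangle}\le e^{9B^2/2}\int e^{\langle\tilde x,\,y+s(y-\bar y_l)\rangle}p_0^l(dy).$$

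Since $|y+s(y-\bar y_l)|\le3B$, the integral of the right side against $\phi(\tilde x)$ is at most $e^{9B^2}$. Summing over $l$ finishes the proof. ∎

**Step 4: Final Bound.** Letting $\epsilon\to0$ in Lemma 3 shows that almost every fiber of $G$ is a single point. This proves uniqueness.

Now take $\epsilon=\varepsilon_y+30U$. On the event of Lemma 2, we have $|\hat x_N-X(1)|\le D_\epsilon(Z)$. In all cases $|\hat x_N-X(1)|\le3B$. Therefore

$$\mathbb E|\hat x_N-X(1)|\le6dW\epsilon+6B\eta\le7dW\epsilon.$$

The bound $3B$ gives the second moment estimate, and the common seed gives a coupling for $W_2$. ∎

### 5.2 Oblique Rules: Proof of Theorem 3

We construct a mixture whose dynamics funnels a ball of seeds into one point of space-time. Trajectories leave this point along a spiral, and the routing draws select its phase.

**Step 1: Construction of the Mixture.** Evaluate $\nabla g$ and $r^\pm$ at $z^*$, and let $A^\pm$ be the supports of $r^\pm$. Choose $\xi,\chi\in\mathbb R^L$ with

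$$\nabla g\cdot\xi=1,\quad r^\pm\cdot\xi=0,\quad \sum_lr_l^\pm\xi_l^2>0,\qquad\nabla g\cdot\chi=0,\quad r^\pm\cdot\chi=\pm1.\tag{5}$$

Linear independence provides $\chi$. To find $\xi$, consider the space $\{r^+,r^-\}^\perp$. If all its vectors vanished on $A^+$, then $\operatorname{span}(r^+,r^-)$ would contain $\mathbb R^{A^+}$. This would force $|A^+|=2$ and $A^-=A^+$, contrary to Definition 2. The same holds for $A^-$. So it suffices to avoid three proper subspaces and normalize.

Let $\nu$ be uniform on the eight points $\pm\mathbf e_i,\pm2\mathbf e_i$ of $\mathbb R^2$. Put $\psi(y)=1$ for $|y|=1$ and $\psi(y)=-1$ for $|y|=2$. With $\pi=\operatorname{softmax}(z^*)$ and small $\kappa>0$, define the *base mixture* by

$$\mu_l(dy)=\pi_l\big(1+\kappa\langle V_l(\psi(y)),y\rangle\big)\,\nu(dy),\qquad V_l(\theta)=\xi_l(\mathbf e_1-3\theta\mathbf e_2)+\chi_l(4\theta\mathbf e_1+\mathbf e_2).$$

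The perturbation is odd in $y$, and $V_l$ is affine. On the axis $x=0$, it follows that

$$a(0,s)=\pi,\qquad m^l(0,s)=\kappa\gamma(s)V_l(\theta(s)),\qquad\theta(s)=\tanh\big(\tfrac34s^2-\log2\big).\tag{6}$$

Here $\gamma(s)>0$ is the second moment of $y_1$ under the law proportional to $e^{-s^2|y|^2/2}\nu(dy)$. The function $\theta$ changes sign at $s_*=(\frac43\log2)^{1/2}\in(\frac12,1)$.

**Step 2: A Robust Two-Fold.** Near the axis, define

$$v^\pm=\sum_lr_l^\pm(z)\,m^l=\bar v\pm j,\qquad F=\frac{g(z)}s,\qquad P=\partial_sF+\nabla F\cdot\bar v,\qquad Q=\nabla F\cdot j.$$

The mean velocity of the sampler is $v^\pm$ where $\pm F>0$. Writing $\partial_\pm=\partial_s+v^\pm\cdot\nabla$, we have $\partial_\pm F=P\pm Q$. For the base mixture, $F$ is smooth up to $s=0$, since $g(z(x,0))=0$.

On the axis, (5) and (6) give $F=P=0$, $\bar v=0$, and

$$\nabla F=\kappa\gamma(\mathbf e_1-3\theta\mathbf e_2),\qquad j=\kappa\gamma(4\theta\mathbf e_1+\mathbf e_2),\qquad Q=\kappa^2\gamma^2\theta.\tag{7}$$

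Locally, $F$, $j$ and their derivatives are $O(\kappa)$. Also $D_x\bar v(0,s)=s\gamma I+O(\kappa)$. Put $\omega=\kappa^2\gamma(s_*)^2\theta'(s_*)$. At the point $(0,s_*)$, where $\nabla F\cdot j=0$, we obtain

$$\partial_\pm Q=\omega\pm\nabla Q\cdot j=\omega+O(\kappa^3),$$

$$\partial_\pm P=\pm\big(\partial_s\nabla F\cdot j+\nabla F\cdot(D_x\bar v)j\big)=\mp3\omega+O(\kappa^3).$$

From now on, divide $F,P,Q$ by $\omega$. At $(0,s_*)$ the nonzero differential $dF$ annihilates the two vectors $(v^\pm,1)$. On their span, both $(dP,dQ)$ and $(dP,ds)$ are nonsingular. Hence $(F,P,Q)$ and $(F,P,s)$ are local coordinate systems.

On a fixed disc, weak convergence of mixtures implies locally smooth convergence of $z_l$ and $m^l$. By the implicit function theorem, every mixture near the base mixture has a point $(x^\circ,s^\circ)$ near $(0,s_*)$ at which $F=P=Q=0$. At that point,

$$w^\pm:=\partial_\pm(P,Q)=(\mp3,1)+O(\kappa).$$

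Put $\tau=s-s^\circ$. Evaluating $dQ$ on $(v^\pm,1)$ also shows that

$$Q=(1+O(\kappa))\,\tau+O(\kappa)P+O_\kappa\big(|F|+P^2+\tau^2\big).\tag{8}$$

Finally, by (5) and continuity, the variance of $\nabla F\cdot m^l$ under either $r^\pm$ is bounded below near this point.

**Step 3: The Local Model.** The leading-order dynamics is

$$\dot F=P+uQ,\qquad(\dot P,\dot Q)=\tfrac{1+u}2w^++\tfrac{1-u}2w^-,\qquad u=\operatorname{sgn}F,\tag{9}$$

where any $u\in[-1,1]$ is allowed at $F=0$.

Call a continuous path an *$\epsilon$-solution* if the integrated equations hold on every subinterval up to error $\epsilon$, for some measurable $u\in[-1,1]$ that equals $\operatorname{sgn}F$ where $|F|>\epsilon$. It is an $\epsilon$-solution *at scale $\lambda$* if this holds after dividing $(F,P,Q,\tau)$ by $(\lambda^2,\lambda,\lambda,\lambda)$. This rescaling preserves (9).

Put $H=3|F|+P^2/2$. There is an absolute constant $\epsilon_0>0$ such that the following two lemmas hold whenever $|w^\pm-(\mp3,1)|\le\epsilon_0$.

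**Lemma 4 (Funnel).** If an $\epsilon_0$-solution on $[-1,-\frac12]$ has $H(-1)\le1$ and $|Q(-1)+1|\le\epsilon_0$, then $H(-\frac12)\le\frac14$.

**Lemma 5 (Spiral).** Let $\bar F$ be the first coordinate of the solution of (9) that starts from $(1,0,0)$ at time $0$.

(a) For either sign and every $t\ge1$, some $\tau\in[t,100t]$ has $\pm\bar F(\tau)\ge\tau^2/4$.

(b) Let a path on $[\tau_0,\tau_1]$, with $|\tau_0|\le\epsilon_0$ and $\tau_1\ge1$, start within $\epsilon_0$ of $(1,0,0)$. For each $i\ge0$ with $2^i\le2\tau_1$, suppose it is a $\delta_i$-solution at scale $2^i$ on $[\tau_0,\min(2^i,\tau_1)]$. If $\sum_i\delta_i\le\epsilon_0$, then $|F(\tau_1)-\bar F(\tau_1)|\le\tau_1^2/8$.

Fix $\kappa$ so that the $O(\kappa)$ terms above are at most $\epsilon_0/10$. Constants $C$ may now depend on $\kappa$, but they are uniform near the base mixture.

Evaluate $(F,P,Q)$ along the linearly interpolated sampler. Let $\lambda\ge h^{1/3}$ be small, and consider a time interval of length at most $2\lambda$ that starts within $O(\lambda)$ of $(x^\circ,s^\circ)$. The speed is bounded, so the path stays within $C\lambda$ of that point. If $u_n=\pm1$ is the branch in use, Taylor's formula gives

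$$\Delta F=h(P+u_nQ)+\Delta M^F+O(h^2),\qquad\Delta(P,Q)=h\big(w^{u_n}+O(\lambda)\big)+\Delta M'.$$

The martingale increments $\Delta M^F$ and $\Delta M'$ are $O(h)$. Apply the maximal Azuma inequality at level $\lambda h^{1/3}$. Conditionally on the past, with probability at least $1-C\exp(-\lambda h^{-1/3}/C)$,

$$\text{the path is a }C\big(\lambda+h^{1/3}/\lambda\big)\text{-solution at scale }\lambda.\tag{10}$$

Fix $\lambda_1>0$ small in terms of $C$ and $\epsilon_0$, and take the horizon $S_0=s_*+\lambda_1<1$. We work with mixtures close enough to the base mixture that $|s^\circ-s_*|\le\lambda_1/2$.

**Step 4: Seeds Are Funneled to the Two-Fold.** We first show that the sampler stays near the axis until time $s_*-\lambda_1/2$.

Let the mixture tend to the base mixture. Let the seed, $h$, and the supremum of the sampler's martingale part all tend to zero. While it stays near the axis, any uniform limit of the paths solves $\dot x=\bar v+uj$, with $|u|\le1$ and with $u=\operatorname{sgn}F$ off $\{F=0\}$.

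By (7), $|P|<-Q$ in a tube around this part of the axis. There $|F|$ is nonincreasing, so it stays zero. Then $u=-P/Q$, and $x$ solves the smooth ODE $\dot x=\bar v-(P/Q)j$, whose solution from $0$ is $0$.

Since $H=0$ on the axis, compactness yields a neighborhood $\mathcal U$ and a radius $b>0$ with the following property. For mixtures in $\mathcal U$ and seeds $|\zeta|<b$, we have $H\le\lambda_1^2$ at $\tau=-\lambda_1$, with probability tending to one as $h\to0$.

Now apply Lemma 4 at the scales $\lambda_1,\lambda_1/2,\dots$, until the scale falls in $[K_0h^{1/3},2K_0h^{1/3})$. For a large constant $K_0$, the hypotheses follow inductively from (8) and (10), and the failure probabilities sum to at most $1/4$. So, for small $h$, with probability at least $1/2$ the sampler is at a fixed grid time in a state with

$$|F|\le C_0h^{2/3},\qquad|P|,|Q|,|\tau|\le C_0h^{1/3}.\tag{11}$$

**Step 5: The Routing Draws Set the Phase.** From any state satisfying (11), run until the accumulated conditional variance of $M^F$ first reaches $h^{4/3}$. Each step contributes between $h^2/C$ and $Ch^2$, so this takes time $O(h^{1/3})$. Let $M$ be the total increment of $M^F$. By the bound on the speed, at the stopping time

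$$|F-M|\le C_1h^{2/3},\qquad|P|,|Q|,|\tau|\le C_1h^{1/3}.$$

The increments of $h^{-2/3}M$ tend to zero uniformly, and their conditional variances sum to $1+o(1)$. By the martingale central limit theorem [14, Chapter 3], $h^{-2/3}M$ converges in law to $\mathcal N(0,1)$ along every sequence of starting states.

Fix a large constant $K$. For small $h$ and every $\lambda\in[Kh^{1/3},100Kh^{1/3}]$, the event $|M-\lambda^2|\le h^{2/3}$ thus has probability at least some $c_K>0$. On this event, the state at scale $\lambda$ is

$$(F,P,Q,\tau)=(1,0,0,0)+O(1/K).$$

**Step 6: The Phase Survives.** Put $\tau_f=S_0-s^\circ\in[\lambda_1/2,3\lambda_1/2]$ and fix a sign. By Lemma 5(a), we can choose $\lambda$ in the range above so that $\pm\lambda^2\bar F(\tau_f/\lambda)\ge\tau_f^2/4$.

After the event of Step 5, with conditional probability at least $1/2$, property (10) holds at all scales $2^i\lambda\le2\tau_f$. The errors sum to at most $C(\lambda_1+1/K)\le\epsilon_0$. Lemma 5(b) now gives, for each sign and all small $h$,

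$$\mathbb P\big(\pm F(\hat x_N,S_0)\ge\tau_f^2/8\big)\ge c_K/4.$$

The outputs counted here lie in a small ball on which $F(\cdot,S_0)$ is uniformly Lipschitz. Two independent runs therefore end a fixed distance apart with probability at least $(c_K/4)^2$. The statement about $\inf_f$ follows from Fatou's lemma, applied to the conditional variance given $Z$.

For the given $R$ and $S$, carry out the construction among mixtures on the disc of radius $2RS$. Then rescale the data by $S_0/S$ and restrict to the disc of radius $R$. That disc contains the rescaled base mixture, because $2S_0/S\le R$. ∎

## 6 Discussion and Limitations

**Choosing a Truncation.** Suppose a rule switches between the posteriors renormalized on two sets $A$ and $A'$, each with at least two experts. Its jump is $\nabla_z\log(a(A)/a(A'))$. By Theorem 3, convergence on all data requires this ratio to be locally constant on the switching surface. Top-$k$ and the relative threshold meet the requirement. The relative threshold also discards mass at most $L\vartheta$, as the ordinary threshold does.

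**Small Router Error.** A threshold router is within $L\vartheta$ of the posterior, so it meets the accuracy assumption of [2] with arbitrarily small $\varepsilon$. Theorem 3 shows that the error floor in such bounds can include variance that no number of steps removes.

**Scope.** Theorem 1 measures the distance to the truncated dynamics, whose law generally differs from the data law. Its constant can be exponential when both $d$ and $RS$ are large. Theorem 3 is planar and concerns the random sampler at a positive noise level. It does not say how often trained models meet a two-fold. Some rules are neither monotone nor oblique, and we do not classify them.

## 7 Conclusion

Truncating the router can decide whether a decentralized ODE sampler has a deterministic limit. Rules that are monotone in the logits generate expansive dynamics and converge on all bounded data, at rates we determined up to a logarithm. Rules with an oblique jump can funnel many seeds into a singularity, after which the routing draws affect the output at every step size.

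## Appendix A: Properties of Routing Rules

### A.1 Proof of Proposition 1

(a) As in discrete choice theory, we write the selection probabilities as a subgradient of a convex potential. Let

$$\Psi(z)=\max_{A\ne\emptyset}\Big\{\log\sum_{l\in A}e^{z_l}-c_A\Big\},\qquad c_A\in\mathbb R\cup\{\infty\}.$$

The posterior renormalized on a maximizing set is a subgradient of $\Psi$, so it defines a monotone rule.

Top-$k$ corresponds to $c_A=0$ for $|A|=k$ and $c_A=\infty$ otherwise. Posterior routing is the case $k=L$. The relative threshold corresponds to $c_A=|A|\log(1+\vartheta)$, because the ratio of the next probability to the admitted mass decreases along the sorted list. Dividing the logits by a temperature preserves monotonicity.

(b) In each case the rule switches between the sets $\{1,2\}$ and $\{1,2,3\}$ at $z^*=\log\pi$.

- *Nucleus.* Take $\pi_1=\pi_2=p/2>\pi_3>\pi_4\ge\dots\ge\pi_L$, which is possible when $L>2/p$. Put $g=a_1+a_2-p$.
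- *Threshold.* Take $\pi_1=\pi_2>\pi_3=\vartheta$, with the other weights small. Put $g=a_3-\vartheta$.
- *Min-$p$.* Take $\pi_1>\pi_2>\pi_3=\vartheta\pi_1$, with any other weights small. Put $g=z_3-z_1-\log\vartheta$.

The span of $r^+$ and $r^-$ is the span of $\pi_1\mathbf e_1+\pi_2\mathbf e_2$ and $\mathbf e_3$. In the first two cases $\partial_4g\ne0$, and in the third $\nabla g=\mathbf e_3-\mathbf e_1$. So $\nabla g$ lies outside this span. ∎

### A.2 Additive Router Error

Suppose top-$k$ routing is applied to a probability vector $\hat a$ with $\|\hat a-a\|_\infty\le\varepsilon\le1/(4L)$. Then Theorem 1 holds with $\varepsilon_a=2L\varepsilon$ and with $\varepsilon_y$ increased by $2LR\varepsilon$.

To see this, let $A$ be the selected set and let $\tilde q$ be $a$ renormalized on $A$. A top-$k$ set has mass at least $k/L$. Hence $\|q_n-\tilde q\|_1\le2L\varepsilon$, and $a(A)$ is at least $1-2L\varepsilon$ times the true top-$k$ mass. It follows that, for all $z'$,

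$$\Psi(z')\ge\Psi(z)+\langle\tilde q,z'-z\rangle-4L\varepsilon.$$

Adding the subgradient inequality at $z'=z(Y(s),s)$ gives (4) with $\tilde q$ in place of $q_n$. The drift due to $q_n-\tilde q$ is absorbed into $\mathrm{err}_n$. ∎

## Appendix B: Proof of Theorem 2

For (a) and (b), take point experts at $-1,0,1$ with weights $\frac25,\frac15,\frac25$. Break ties in favor of the expert at $0$.

In the region $I=\{s|x|+s^2/2<\log2\}$, top-2 routing keeps the experts at $\pm1$, and the mean velocity is $\tanh(sx)$. Outside $I$, it drops the expert whose sign is opposite to that of $x$. With exact experts, a path that leaves $I$ with $x<0$ therefore stays negative.

A reference trajectory from $Z>0$ is nondecreasing. Its speed on $[1.2,2]$ is at least $2e^{-2}/(1+2e^{-2})$, so $X(2)>1/6$. It remains to bound from below the probability that $Z>0$ and $\hat x_N<0$.

(a) Let $0<Z<\sqrt h$. Let $w_n$ be a walk from $0$ with independent steps $\pm h$ and upward probability $\frac12+\sqrt h$. By Donsker's theorem, the event

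$$\{w_n<\sqrt h\text{ for }s_n\le1\}\cap\{w_n<-\sqrt h\text{ for }s_n\ge1\}$$

has probability bounded below for small $h$.

Inside $I$, the sampler steps up with probability at most $\frac12+\frac12(sx)^+$. Drive the sampler and the walk by the same uniform variables. On the event above, induction gives $\hat x_n\le Z+w_n$ up to and including the exit from $I$. An exit at $s_n\le1$ requires $|\hat x_n|\ge\log2-\frac12>2\sqrt h$, so the exit point is negative. The same holds for an exit at $s_n\ge1$. These seeds have probability of order $\sqrt h$, which proves (a).

(b) Take $\hat m^l=m^l-\varepsilon_y$ and $0<Z<\varepsilon_y/4$. The martingale part tends to zero uniformly in probability. The drift is at most $-\varepsilon_y/2$ when $s\le1$ and $x<\varepsilon_y/2$, and at most $-\varepsilon_y$ whenever $x<0$. Every limit path thus has $x(1)\le-\varepsilon_y/4$ and decreases afterwards. So $\mathbb P(\hat x_N<0\mid Z)\to1$ for these seeds.

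(c) Take equally weighted point experts at $\pm1$, so that $X(2)=Z+2\operatorname{sgn}Z$. Let $\hat z_\pm=z_\pm\pm\varepsilon_a$. This router selects $+1$ whenever $sx>-\varepsilon_a$. If $-2\sqrt{\varepsilon_a}<Z<0$, then $s(Z+s)\ge-Z^2/4>-\varepsilon_a$ for all $s$. Hence $\hat x_N=Z+2$, and the error equals $4$. ∎

## Appendix C: Analysis of the Local Model

### C.1 Proof of Lemma 4

Suppose the lemma fails along a sequence $\epsilon_0\to0$. The paths are within $o(1)$ of uniformly Lipschitz paths. A subsequence therefore converges uniformly, with $u$ converging weakly. The limit solves

$$\dot F=P+u\tau,\qquad\dot P=-3u,\qquad u=\operatorname{sgn}F\text{ where }F\ne0,$$

with $H(-1)\le1$ and $H(-\frac12)\ge\frac14$.

Where $F\ne0$, we have $\dot H=3\tau$. Almost everywhere on $\{F=0\}$, we have $u=-P/\tau$, so $\dot H=6H/\tau$. Thus $\varrho=H/\tau^2$ satisfies

$$\dot\varrho\le-\frac{\min(3-2\varrho,\,4\varrho)}{|\tau|}.$$

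It follows that $\varrho\le1$ throughout, and hence $\dot\varrho\le-\varrho/|\tau|$. This gives $\varrho(-\frac12)\le\frac12$, that is, $H(-\frac12)\le\frac18$, a contradiction. ∎

### C.2 Proof of Lemma 5

In this proof, $C$ denotes absolute constants.

**Step 1: The Exact Orbit.** First let $w^\pm=(\mp3,1)$, so that $Q=\tau$. The orbit starts as $\bar F=1-\tau^2$ and reaches $F=0$ with $(Q,|P|)=(1,3)$.

Consider a zero of $F$ in the cone $\mathcal K=\{Q>0,\ \frac32\le|P|/Q\le4\}$. The orbit enters the side $u=\operatorname{sgn}P$, and after elapsed time $t$ it has $|F|=(Q+|P|)t-t^2$. This *turn* lasts $Q+|P|$, reverses the sign of $P$, and acts by

$$(Q,|P|)\mapsto(2Q+|P|,\ 3Q+2|P|).$$

The map sends $\mathcal K$ into its interior and multiplies $Q$ by a factor in $[3.5,6]$. At the midpoint of the turn, with $q$ the initial value of $|P|/Q$,

$$\frac{|\bar F|}{\tau^2}=\Big(\frac{1+q}{3+q}\Big)^2>0.3.$$

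For nearby $w^\pm$, each turn is still a parabola. Its duration and endpoint are linear in $(Q,|P|)$, with positive coefficients within $C\epsilon_0$ of those above. Also $Q=(1+O(\epsilon_0))\tau$. So the cone is still invariant, the midpoints satisfy $|\bar F|\ge\tau^2/4$, and consecutive midpoints on the same side have time ratio below $100$. This proves (a).

**Step 2: One Approximate Turn.** Consider an $\epsilon$-solution starting from $F=0$, $Q=1$ and $P\in[\frac32,4]$. The case $P<0$ is symmetric.

For elapsed time $t\le1/20$, we have $P-|Q|\ge1/4$. Hence $F\ge t/4-\epsilon$, whatever $u$ is. So $u=1$ from time $9\epsilon$ until $F$ first returns to the level $\epsilon$. Until then, the path is within $C\epsilon$ of the exact turn, and the return occurs within $C\epsilon$ of that turn's end. Near that time $P+|Q|\le-1/4$, so $F$ reaches zero within a further time $C\epsilon$.

The approximate turn thus stays within $C\epsilon$ of the exact orbit from the same starting point. Its duration and its final values $(Q,|P|)$ are correct up to factors $1\pm C\epsilon$, and it ends in $\mathcal K$. The same argument applies to the initial arc from a point near $(1,0,0)$.

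**Step 3: Accumulation of Errors.** Each turn takes place at a scale comparable to some $2^i$. By geometric growth, boundedly many turns correspond to each $i$.

Linear maps with positive coefficients do not increase componentwise relative errors. So at every crossing, $Q$ and $|P|$ agree with their values on the orbit of Step 1 up to a factor

$$\exp\Big(\pm C\epsilon_0\pm C\sum_i\delta_i\Big)=1\pm C'\epsilon_0.$$

The same holds for the durations, and hence for the crossing times. Applying Step 2 to the last, possibly incomplete, turn gives $|F(\tau_1)-\bar F(\tau_1)|\le C\epsilon_0\tau_1^2$. For small $\epsilon_0$, this proves (b). ∎
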